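# Almost a product: Shared variant counts across two heterogeneous populations linked by migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting how many new variants two populations will share requires a joint model for their variant frequencies. Shen et al. (2024) proved that a product of two one-population rate measures cannot serve as such a model, and they repaired the product with a coupling factor chosen for convenience. We ask which factor arises when sharing is caused by migration. We consider two neutral populations whose variant counts grow with exponents $\sigma_1,\sigma_2\in[0,1)$, where $0$ means logarithmic growth. For rare variants, the factor turns out to be linear, so private variant counts determine shared counts through an explicit formula. The expected number of new shared variants in a follow-up study has order $N^{\sigma_1+\sigma_2-1}$. The cumulative number of shared variants has order $N^{\sigma_1\sigma_2}$ when both exponents are positive, and $\log\log N$ when both vanish. The leading constants undergo a phase transition, beyond which one direction of migration no longer contributes.

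## 1 Introduction

Whether a variant is confined to one population or present in several matters for association studies and for inference about history. An experimenter who has sequenced a pilot sample from two populations may therefore want to know how many of the variants discovered next will appear in both.

In one population, Masoero et al. (2022) predict new variants with a Poisson process prior on frequencies. Shen et al. (2024) extend this approach to two populations with different power-law growth rates. They show that a product rate measure cannot give each genome finitely many variants while leaving infinitely many to discover. They then multiply a product by a coupling factor that avoids this obstruction. Their prior is deliberately agnostic about biology. For other approaches to several populations, see Raghunathan et al. (2017) and Stolf et al. (2026).

Population genetics explains one-population growth from first principles. Kingman's coalescent gives logarithmic growth (Watterson, 1975; Fu, 1995), and beta coalescents give power laws (Berestycki et al., 2007, 2014). For two populations, shared variants have been studied after a split without migration (Wakeley and Hey, 1997), numerically (Gutenkunst et al., 2009), and for small migration rates (Burden and Griffiths, 2018). Gravel et al. (2011) documented and analyzed the low sharing of rare variants. To our knowledge, large-sample laws for shared variants at fixed migration rates have not been obtained.

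We here ask: *if migration is what couples the two populations, what multiplies the product measure?* After reviewing the prediction problem (Section 2), we show that a standard migration model fits the framework of Shen et al. (Section 3). We prove that its coupling factor is asymptotically linear and derive the counts of new shared variants (Section 4). We then show that the cumulative shared count is obtained by composing the two marginal growth curves (Section 5).

The closest mathematical work is that of Angel et al. (2012). They showed that migrant lineages spread through a spatial coalescent in a cascade of iterated logarithms or powers. That idea underlies Section 5. Composed growth rates also occur in hierarchical priors (Camerlenghi et al., 2019). Our contributions are the joint spectrum of rare shared variants, the sharp shared counts, and the transition caused by unequal exponents.

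## 2 Problem setup

We use the framework of Shen et al. (2024). Frequency pairs $\theta=(\theta_1,\theta_2)$ are the points of a Poisson process with rate measure $\nu$. Given these points, each genome from population $p$ carries each variant independently with probability $\theta_p$. We write $\theta^k=\theta_1^{k_1}\theta_2^{k_2}$ and $|n|=n_1+n_2$, and $e_p$ is the $p$-th unit vector. When $p$ and $q$ appear together, $\{p,q\}=\{1,2\}$.

Take a pilot of size $\mathbf N=(N_1,N_2)$ and a follow-up of size $\mathbf M$. A *new $k$-ton* is absent from the pilot and appears $k_p$ times in the follow-up from population $p$. Given the pilot, the number of new $k$-tons is Poisson with mean
$$\lambda^{(k)}=\binom{M_1}{k_1}\binom{M_2}{k_2}\int\theta^k(1-\theta)^{\mathbf N+\mathbf M-k}\,\nu(d\theta).$$
The number of new shared variants is Poisson with mean $\lambda^{\rm sh}=\sum_{k_1,k_2\ge1}\lambda^{(k)}$. The expected total and shared counts in a sample of size $\mathbf N$ are
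$$\Phi(\mathbf N)=\int\big[1-(1-\theta)^{\mathbf N}\big]\,\nu(d\theta),\qquad S(\mathbf N)=\Phi(N_1,0)+\Phi(0,N_2)-\Phi(\mathbf N).$$

## 3 A migration model for two populations

We trace the ancestry of a site backward in time with a structured coalescent (Notohara, 1990; Limic and Sturm, 2006).

- Each lineage in population $p$ moves to population $q$ at rate $m_{pq}>0$.
- When population $p$ holds $n$ lineages, any given $j\ge2$ of them merge at rate $\int x^{j-2}(1-x)^{n-j}\Lambda_p(dx)$.

Here $\Lambda_p=c_p\,\mathrm{Beta}(\sigma_p,2-\sigma_p)$ with $c_p>0$. Values $\sigma_p\in(0,1)$ arise from heavy-tailed offspring numbers (Schweinsberg, 2003). For $\sigma_p=0$ we set $\Lambda_p=c_p\delta_0$, which gives Kingman's coalescent.

The reference is one extra genome from population 1, and a variant is a difference from the reference. Sites are unlinked and mutate at most once, with genome-wide mutation rate $u$ (Sawyer and Hartl, 1992). Thus the numbers of variants with different sets of carriers are independent and Poisson. Each mean is $u$ times the expected length of the branches that separate the carriers from the other genomes, reference included.

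Label the populations so that $\sigma_1\ge\sigma_2$, and define
$$\alpha_p=2-\sigma_p,\quad \beta_p=1-\sigma_p,\quad A_p=\frac{c_p}{\beta_p\Gamma(3-\sigma_p)},\quad \ell_p(x)=\frac1{A_p}\int_0^x(1+y)^{-\beta_p}dy.$$
So $\ell_p(x)\sim x^{\sigma_p}/(A_p\sigma_p)$ if $\sigma_p>0$, and $\ell_p(x)\sim(2/c_p)\log x$ if $\sigma_p=0$.

**Proposition 1.** *The migration model has the form of Section 2 for some rate measure $\nu$. Each genome carries finitely many variants, and each population has infinitely many.*

See Appendix B.3 for the proof. The model therefore meets both desiderata of Shen et al., and by their theorem $\nu$ is not a product.

## 4 The natural extension holds up to a linear factor

We nonetheless find that $\nu$ is close to a product at the frequencies that matter for prediction. Set
$$\chi=\begin{cases}1&\text{if }\sigma_1(2-\sigma_2)<1,\\ 0&\text{if }\sigma_1(2-\sigma_2)>1.\end{cases}$$
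We call the case of equality *critical*. Equal exponents always give $\chi=1$. On $(0,\infty)$ and $(0,\infty)^2$ respectively, define
$$\mu_p(dy)=\frac{u\,y^{-1-\sigma_p}}{A_p\Gamma(\beta_p)}\,dy,\qquad \nu^*(dy)=\frac{m_{21}y_1+\chi\, m_{12}y_2}{u}\;\mu_1(dy_1)\,\mu_2(dy_2).$$
Each $\mu_p$ is the small-frequency form of a three-parameter beta process.

**Theorem 1.** *Let $N\to\infty$ with $N_p/N\to a_p\ge0$ and $M_p/N\to b_p>0$. Fix $k_1,k_2\ge1$ and put $\pi_p(y)=e^{-(a_p+b_p)y}(b_py)^{k_p}/k_p!$.*

*(a) The private counts satisfy $\lambda^{(k_pe_p)}\sim N^{\sigma_p}\int\pi_p\,d\mu_p$.*

*(b) Outside the critical case,*
$$\lambda^{(k_1,k_2)}\sim N^{\sigma_1+\sigma_2-1}\int\pi_1(y_1)\pi_2(y_2)\,\nu^*(dy).$$

*(c) If $a_1,a_2>0$, then $\lambda^{\rm sh}\asymp N^{\sigma_1+\sigma_2-1}$ in all cases. Outside the critical case,*
$$\lambda^{\rm sh}\sim N^{\sigma_1+\sigma_2-1}\int\prod_{p}e^{-a_py_p}(1-e^{-b_py_p})\,\nu^*(dy).$$

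The proof appears in Appendix B. By (c), the number of new shared variants diverges if $\sigma_1+\sigma_2>1$. If $\sigma_1+\sigma_2<1$, then with probability tending to one there are none.

The transition has the following rough explanation. The sample from population 1 sends about $N^{\sigma_1}$ lineages to population 2, over a time of order $N^{-\beta_1}$. Population 2 needs a time of order $N^{-\sigma_1\beta_2}$ to merge that many lineages. When $\chi=1$, the first time is shorter, so the migrants arrive as a batch and act like an extra sample. When $\chi=0$, they arrive as a steady stream. The stream absorbs the lineages on which a rare shared variant could have arisen.

Since $\int y\,\pi_p\,d\mu_p\big/\int\pi_p\,d\mu_p=(k_p-\sigma_p)/(a_p+b_p)$, parts (a) and (b) give the following prediction rule.

**Corollary 1** (Private counts determine shared counts)**.** *In the setting of Theorem 1(b),*
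$$\lambda^{(k_1,k_2)}\sim\lambda^{(k_1,0)}\,\lambda^{(0,k_2)}\left[\frac{m_{21}}u\,\frac{k_1-\sigma_1}{N_1+M_1}+\chi\,\frac{m_{12}}u\,\frac{k_2-\sigma_2}{N_2+M_2}\right].$$

The limiting table of shared $k$-tons thus has rank two when $\chi=1$ and rank one when $\chi=0$. For two Kingman populations and no pilot, we obtain a two-population counterpart of the classical $1/k$ spectrum:
$$\lambda^{(k_1,k_2)}\sim\frac{4u}{c_1c_2}\left(\frac{m_{21}}{M_1k_2}+\frac{m_{12}}{M_2k_1}\right).$$

We next compare with the prior of Shen et al.

**Corollary 2.** *Suppose $\sigma_2,a_1,a_2>0$. Fix any hyperparameters for the prior of Shen et al. under which the slower marginal growth exponent is $\sigma_2$. That prior overpredicts $\lambda^{\rm sh}$ by a factor of order at least $N^{1-\sigma_1}$.*

*Proof.* Call its rate parameters $s_1,s_2$. By their Proposition 4, the slower exponent is $\min(s_1,s_2)$. Near the origin its density has order
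$$(\theta_1+\theta_2^{s_2/s_1})^{-s_1}(\theta_1+\theta_2)^{-\gamma_1-\gamma_2}\theta_1^{\gamma_1-1}\theta_2^{\gamma_2-1}.$$
So it gives $[1/N,2/N]^2$ mass of order $N^{\min(s_1,s_2)}=N^{\sigma_2}$. A variant in this square is new and shared with probability bounded away from zero. Now apply Theorem 1(c). ∎

## 5 Power law asymptotics for the number of shared variants

Theorem 1 describes variants whose frequencies both have order $1/N$. It cannot describe all of $\nu$, because $\int_{(0,1]^2}y_1\,d\nu^*=\infty$. The cumulative count follows a different law, which we study under the two sampling schemes of Shen et al.

### 5.1 The projection scheme

When only one population is sampled, migration leaves the known first-order growth unchanged.

**Proposition 2.** *As $N\to\infty$, $\Phi(Ne_p)\sim u\,\ell_p(N)$.*

See Appendix C.2 for the proof.

### 5.2 The proportional scheme

**Theorem 2.** *Let $N\to\infty$ with $N_1\asymp N_2\asymp N$. If $\chi=1$, or if $\chi=0$ and $\sigma_2>0$, then*
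$$S(\mathbf N)\sim u\,\ell_1\big(m_{21}\ell_2(N_2)\big)+\chi\,u\,\ell_2\big(m_{12}\ell_1(N_1)\big).$$
*Whenever $\sigma_2>0$, including in the critical case, $S(\mathbf N)\asymp N^{\sigma_1\sigma_2}$.*

The proof appears in Appendix C.3. Intuitively, the sample from population 2 has about $m_{21}\ell_2(N_2)$ ancestors that enter population 1. These ancestors discover variants as a sample of that size would. The much larger actual sample from population 1 contains almost all of those variants.

For two Kingman populations, the theorem gives
$$S(\mathbf N)\sim 2u\,(c_1^{-1}+c_2^{-1})\log\log N,$$
and the constant does not depend on the migration rates.

Along a fixed increasing scheme, the sets of shared variants are nested. The observed count is then a unit-rate Poisson process evaluated at $S(\mathbf N)$, so these asymptotics also hold almost surely.

## 6 Discussion

Migration ties sharing to marginal growth. The exponent is $\sigma_1+\sigma_2-1$ for new shared variants and $\sigma_1\sigma_2$ for all shared variants. Corollary 1 can be checked against data. It also suggests estimating $m_{21}/u$ and $\chi m_{12}/u$ by regressing shared counts on products of private counts.

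Several limitations remain. We obtain orders but not constants in the critical case, and Theorem 2 omits the boundary case $\sigma_2=0$, $\sigma_1\ge1/2$. Our results are asymptotic, and we have not tested them on data. In particular, Corollary 2 does not conflict with the finite-sample accuracy that Shen et al. report. Finally, we assume neutrality and constant rates. Recent population growth, or recurrent mutation in tumors, may couple frequencies differently.

## References

- Angel, O., Berestycki, N., and Limic, V. (2012). Global divergence of spatial coalescents. *Probab. Theory Related Fields* 152.
- Berestycki, J., Berestycki, N., and Limic, V. (2014). Asymptotic sampling formulae for Λ-coalescents. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- Berestycki, J., Berestycki, N., and Schweinsberg, J. (2007). Beta-coalescents and continuous stable random trees. *Ann. Probab.* 35.
- Burden, C. and Griffiths, R. (2018). Stationary distribution of a 2-island 2-allele Wright–Fisher diffusion model with slow mutation and migration rates. *Theor. Popul. Biol.* 124.
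- Camerlenghi, F., Lijoi, A., Orbanz, P., and Prünster, I. (2019). Distribution theory for hierarchical processes. *Ann. Statist.* 47.
- Fu, Y.-X. (1995). Statistical properties of segregating sites. *Theor. Popul. Biol.* 48.
- Gravel, S. et al. (2011). Demographic history and rare allele sharing among human populations. *PNAS* 108.
- Gutenkunst, R. et al. (2009). Inferring the joint demographic history of multiple populations from multidimensional SNP frequency data. *PLoS Genet.* 5.
- Limic, V. and Sturm, A. (2006). The spatial Λ-coalescent. *Electron. J. Probab.* 11.
- Masoero, L., Camerlenghi, F., Favaro, S., and Broderick, T. (2022). More for less: Predicting and maximizing genomic variant discovery via Bayesian nonparametrics. *Biometrika* 109.
- Notohara, M. (1990). The coalescent and the genealogical process in geographically structured population. *J. Math. Biol.* 29.
- Raghunathan, A., Valiant, G., and Zou, J. (2017). Estimating the unseen from multiple populations. *ICML*.
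- Sawyer, S. and Hartl, D. (1992). Population genetics of polymorphism and divergence. *Genetics* 132.
- Schweinsberg, J. (2003). Coalescent processes obtained from supercritical Galton–Watson processes. *Stochastic Process. Appl.* 106.
- Shen, Y., Masoero, L., Schraiber, J., and Broderick, T. (2024). Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154.
- Stolf, F., Rigon, T., and Dunson, D. (2026). Bayesian inference on beta diversity via feature allocation models. arXiv:2608.11180.
- Wakeley, J. and Hey, J. (1997). Estimating ancestral population parameters. *Genetics* 145.
- Watterson, G. (1975). On the number of segregating sites in genetical models without recombination. *Theor. Popul. Biol.* 7.

## Appendix A Merger rates

Throughout the appendices, $C$ and $C'$ are positive constants that do not depend on sample sizes. The total number of lineages never increases, so every use of Dynkin's formula is on a finite state space. We will use the equivalences
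$$\sigma_p\alpha_q<1\iff\sigma_p\beta_q<\beta_p\iff\beta_q<\alpha_q\beta_p.\tag{1}$$
Condition (1) always holds for $q=1$, since $\sigma_2\alpha_1\le\sigma_1(2-\sigma_1)<1$. For $q=2$ it holds exactly when $\chi=1$.

Fix a population and drop its index. Let $r_n(j)$ be the rate of mergers that reduce $n$ lineages to $n-j$. Now add one marked lineage. Let $\tilde r_n(j)$ be the rate of such mergers that leave it out, and let $\kappa(n)$ be the rate of mergers that involve it.

**Lemma A1.**

*(i) $\sum_j j(j+1)r_n(j)=c\,n(n-1)$.*

*(ii) $\kappa(n)=\alpha An^\beta+O(1)$. Both $\sum_jj\,r_n(j)$ and $\sum_jj\,\tilde r_n(j)$ equal $An^\alpha+O(n)$.*

*(iii) For $0\le\eta\le\alpha+\beta$,*
$$\sum_j\tilde r_n(j)\Big[\Big(\frac{n+1}{n+1-j}\Big)^\eta-1\Big]-\kappa(n)=(\eta-\alpha)A(n+1)^\beta+O(1).$$

*Proof.* For $\sigma=0$ the claims follow from $r_n(1)=\tilde r_n(1)=c\binom n2$ and $\kappa(n)=cn$. So take $\sigma>0$ and $n\ge2$. With $Y\sim\mathrm{Bin}(n-2,1-x)$,
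$$j(j+1)r_n(j)=n(n-1)\int P(Y=n-j-1)\,\Lambda(dx).\tag{2}$$
The same identity holds for $\tilde r_n$ with an extra factor $1-x$ in the integrand. Summing (2) gives (i).

For (ii),
$$\kappa(n)=\frac{c}{\Gamma(\sigma)\Gamma(2-\sigma)}\int_0^1[1-(1-x)^n]\,x^{\sigma-2}(1-x)^{1-\sigma}dx.$$
Dropping the last factor changes the integral by $O(1)$. Integration by parts then turns it into $(nB(\sigma,n)-1)/\beta=\Gamma(\sigma)n^\beta/\beta+O(1)$. This proves the first claim. Next,
$$\sum_jj\,r_n(j)=\int[nx-1+(1-x)^n]x^{-2}\Lambda(dx)=\sum_{i<n}\kappa(i).$$
Inserting the factor $1-x$ changes this integral by at most $cn$.

For (iii), Taylor expansion for $j\le n/2$ and part (i) let us replace the bracket by $\eta j/(n+1)$ at cost $O(1)$, provided that
$$\sum_{j>n/2}\tilde r_n(j)\Big(\frac{n+1}{n+1-j}\Big)^\eta=O(1).$$
By (2), this sum is at most $4\int(1-x)\,E\big[((n+1)/(Y+2))^\eta\big]\Lambda(dx)$. We have
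$$E\frac1{(Y+1)(Y+2)(Y+3)}\le\frac1{(n-1)n(n+1)(1-x)^3}.$$
Since $\eta\le3$, Jensen's inequality bounds the sum by $C\int(1-x)^{1-\eta}\Lambda(dx)$. This is finite because $\eta<3-\sigma$. Now use (ii). ∎

## Appendix B Proofs of results in Sections 3 and 4

### B.1 Equations for variant counts

Take $k\neq0$ marked and $n\ne0$ unmarked genomes, both counted by population. Let $w(k,n)$ be $u$ times the expected length of the branches separating the two groups. An additional genome lies on one side or the other of each such branch, so
$$w(k,n)=w(k+e_p,n)+w(k,n+e_p).\tag{3}$$
Thus $w$ is nonincreasing in every coordinate. It is bounded, because any two lineages merge in finite expected time. Put
$$g_q(n)=w(e_q,n),\qquad d_q(n)=w(2e_q,n),\qquad s(n)=w(e_1+e_2,n).$$

For $I\subset\{1,2\}$, place one marked lineage in each population of $I$, and let $Z=(Z_1,Z_2)$ count the unmarked lineages. Kill the chain when a marked lineage merges or migrates. Call the killed generator $\mathcal A_I$, and set all functions to zero after killing.

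Until the two groups first merge, a separating branch is one that is the only marked lineage or the only unmarked lineage. Afterward there are none. First-step analysis therefore gives
$$-\mathcal A_{\{q\}}g_q=u+u\mathbf 1_{|n|=1}+m_{qp}g_p,\tag{4}$$
$$-\mathcal A_{\{1,2\}}s=u\mathbf 1_{|n|=1}+m_{21}d_1+m_{12}d_2.\tag{5}$$

### B.2 The generator on monomials

Write $\bar n_p=1+n_p$. Let $f(n)=\bar n_1^{-\eta_1}\bar n_2^{-\eta_2}$, where $0\le\eta_p\le\alpha_p+\beta_p$ for $p\in I$ and $\eta_p=0$ otherwise. Unmarked migration from $p$ to $q$ contributes $O(1)-\iota_q(n)$ to $\mathcal A_If/f$, where
$$\iota_q(n)=m_{pq}n_p\Big[1-\Big(\frac{\bar n_q}{\bar n_q+1}\Big)^{\eta_q}\Big]\asymp\eta_q\frac{n_p}{\bar n_q}.$$
Lemma A1(iii) then yields
$$\frac{\mathcal A_If}{f}=\sum_{p\in I}(\eta_p-\alpha_p)A_p\bar n_p^{\beta_p}-\iota_1-\iota_2+O(1).\tag{6}$$
If $\eta_p\le\alpha_p$ for each $p\in I$, Dynkin's formula for $e^{-Ct}f(Z(t))$ gives
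$$\sup_{t\le1}E_nf(Z(t))+E_n\int_0^1f(Z)\Big[\sum_{p\in I}(\alpha_p-\eta_p)\bar Z_p^{\beta_p}+\iota_1(Z)+\iota_2(Z)\Big]dt\le Cf(n).\tag{7}$$

### B.3 Private variants

**Lemma B1.**

*(i) For all $n\neq0$, $g_q(n)\le C\bar n_q^{-\beta_q}$ and $d_q(n)\le C\bar n_q^{-\alpha_q}$.*

*(ii) Fix $\rho\in(1,\alpha_q)$. As $n_1,n_2\to\infty$ with $n_p=O(n_q^\rho)$,*
$$g_q(n)\sim\frac u{A_q}n_q^{-\beta_q},\qquad d_q(n)\sim\frac{u\beta_q}{A_q}n_q^{-\alpha_q}.$$

*Proof.* Write $\mathcal A=\mathcal A_{\{q\}}$ and $f=\bar n_q^{-\beta_q}$. By (6),
$$\mathcal Af=-A_q-\iota_qf+O(f).$$
Choose $R$ so that $\mathcal Af\le-A_q/2$ for $n_q\ge R$. Run the chain until it is killed or $Z_q<R$. By Dynkin's formula, the expected duration and the probability of survival are both at most $Cf(n)$. Since $g_q$ and the right side of (4) are bounded, $g_q\le Cf$.

For (ii), fix an integer $j\ge1$ and $\epsilon>0$ with $(1-\epsilon)\alpha_q>\rho$. Let $\tau$ be the time of killing or of exit from
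$$\mathcal D=\{z:\ z_q\ge n_q^{1-\epsilon},\ z_p\ge j,\ |z|\le|n|\}.$$
As before, $E\tau\le Cf(n)$. On $\mathcal D$ we have $\iota_qf\le C|n|\bar z_q^{-\alpha_q}=o(1)$. So (4) and the bound on $g_p$ give
$$\big|\mathcal A(g_q-uf/A_q)\big|\le Cj^{-\beta_p}+o(1)\quad\text{on }\mathcal D.$$

We claim that $Ef(Z(\tau))=o(f(n))$. By (6), $\mathcal A(f\bar z_q^{-1/2})\le0$ on $\mathcal D$ for large $n_q$. Hence exits with $Z_q<n_q^{1-\epsilon}$ contribute at most $Cn_q^{-\epsilon/2}f(n)$.

At any other exit, $f(Z(\tau))=o(1)$ and $Z_p$ has dropped below $j$. Such drops occur at rate at most $Cj^2$ by Lemma A1(i). Indeed, either $Z_p\le2j$, or the jump removes more than half of $Z_p$. These exits therefore have probability at most $Cj^2f(n)$, which proves the claim.

Dynkin's formula now gives
$$|g_q(n)-uf(n)/A_q|\le(Cj^{-\beta_p}+o(1))f(n).$$
Let $j\to\infty$.

Finally, (3) shows that $d_q(n)=g_q(n)-g_q(n+e_q)$ and that $d_q$ is nonincreasing. For $i=\lfloor\delta n_q\rfloor\ge1$ with $\delta<1$,
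$$g_q(n)-g_q(n+ie_q)\le i\,d_q(n)\le g_q(n-ie_q)-g_q(n).$$
Taking $\delta=1/2$ gives (i) for $d_q$. Taking $n\to\infty$ and then $\delta\to0$ gives (ii). ∎

*Proof of Proposition 1.* By (3) and Hausdorff's moment theorem, there are unique finite measures $\xi_p$ on $[0,1]^2$ with
$$\int\theta^k(1-\theta)^n\,d\xi_p=w(k+e_p,\,n+e_1).$$
The extra $e_1$ is the reference. Uniqueness gives $\theta_2\xi_1=\theta_1\xi_2$. Lemma B1(i) shows that neither measure charges the origin. So $\nu=(\xi_1+\xi_2)/(\theta_1+\theta_2)$ satisfies $\theta_p\nu=\xi_p$, and
$$\int\theta^k(1-\theta)^n\,d\nu=w(k,n+e_1)\qquad(k\ne0).\tag{8}$$
The two models thus give the same independent Poisson count to every set of carriers. Each genome has finitely many variants because $\xi_p$ is finite. The last assertion follows from Proposition 2. ∎

### B.4 Shared variants

**Lemma B2.** *Let $n_1\asymp n_2\asymp N\to\infty$. Then $s(n)\asymp N^{\sigma_1+\sigma_2-3}$. Outside the critical case,*
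$$s(n)\sim\frac u{A_1A_2}\Big[m_{21}\beta_1n_1^{-\alpha_1}n_2^{-\beta_2}+\chi\,m_{12}\beta_2n_1^{-\beta_1}n_2^{-\alpha_2}\Big].$$

*Proof.* Write $\mathcal A=\mathcal A_{\{1,2\}}$, $v_N=N^{\sigma_1+\sigma_2-3}$ and $G\varphi=E_n\int_0^\infty\varphi(Z(t))\,dt$. By (5),
$$s(n)=u\,G\mathbf 1_{|z|=1}+m_{21}Gd_1+m_{12}Gd_2.$$

**Step 1: negligible terms.** The monomial $h(z)=\bar z_1^{-\alpha_1}\bar z_2^{-\alpha_2}$ has $h(n)\asymp v_N/N$. Put $R=N^{1/8}$. If $|z|\le R$, then $h(z)\ge(1+R)^{-4}$. While $|Z|>R$, the killing rate is at least $C'R^{\beta_1}$. Since $|Z|$ is nonincreasing, (7) gives
$$P(\text{alive at time }1)\le CR^4h(n)+e^{-C'R^{\beta_1}}=o(v_N).$$
The killing rate is always at least $m_{12}+m_{21}$. So times after $1$ contribute $o(v_N)$ to $G\varphi$ for any bounded $\varphi$. Since $\mathbf 1_{|z|=1}\le Ch$, (7) also gives $G\mathbf 1_{|z|=1}=o(v_N)$.

Now fix $q$ and put
$$f(z)=\bar z_q^{-\alpha_q}\bar z_p^{-\beta_p},$$
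so that $f(n)\asymp v_N$. By Lemma B1(i) and (7), every starting point $z$ satisfies
$$E_z\int_0^1d_q(Z)\,dt\le CE_z\int_0^1\bar Z_q^{-\alpha_q}dt\le Cf(z).\tag{9}$$
In particular, $Gd_q=O(v_N)$.

**Step 2: the case $\sigma_p\alpha_q<1$.** By (1), we can choose $\zeta$ and then $\epsilon>0$ with
$$\sigma_p<1/\alpha_q<\zeta<1,\qquad \zeta\beta_q+\epsilon<(1-\epsilon)\beta_p.$$
Let $\tau$ be the time of killing or of exit from
$$\mathcal D=\{z:\ z_p\ge N^{1-\epsilon},\ z_q\ge N^\zeta,\ |z|\le|n|\}.$$
On $\mathcal D$, both $z_p/z_q$ and $z_q/z_p$ are $o(z_p^{\beta_p})$, and $z_p=O(z_q^{1/\zeta})$. So (6) and Lemma B1(ii) give, uniformly on $\mathcal D$,
$$-\mathcal Af\sim A_p\bar z_q^{-\alpha_q},\qquad d_q\sim\frac{u\beta_q}{A_q}\bar z_q^{-\alpha_q}.\tag{10}$$

To control the exit, consider
$$F(z)=f(z)\Big[\frac{N^{1-\epsilon}}{\bar z_p}+\Big(\frac{N^\zeta}{\bar z_q}\Big)^{\beta_q}+N^{-\epsilon}\Big].$$
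Applying (6) to each of its three monomials shows that, on $\mathcal D$ and for large $N$,
$$\mathcal AF\le f\cdot\big[C+CN^{\zeta\beta_q}-C'N^{(1-\epsilon)\beta_p-\epsilon}\big]\le0.$$
At an exit $F\ge f/2$, whereas $F(n)=o(v_N)$. Hence $Ef(Z(\tau))=o(v_N)$. Dynkin's formula for $f$, together with (10), gives
$$E\int_0^\tau d_q(Z)\,dt\sim\frac{u\beta_q}{A_1A_2}f(n).$$
Any later time lies in $[\tau,\tau+1]$ or in $[1,\infty)$. The first range contributes $o(v_N)$ by (9) and the strong Markov property. The second does so by Step 1. Therefore $Gd_q\sim u\beta_qf(n)/(A_1A_2)$.

**Step 3: the case $q=2$ and $\sigma_1\alpha_2>1$.** Now $\omega:=\beta_2/\alpha_2>\beta_1$. Comparing $\bar z_2$ with $z_1^{1/\alpha_2}$ shows that
$$z_1^\omega\le z_1/\bar z_2+\bar z_2^{\beta_2}.$$
Take $0<\epsilon<(\omega-\beta_1)/2$. Applying (7) to $f\bar z_2^{\epsilon}$ and to $f\bar z_1^{-1/2}$ gives
$$E\int_0^1f(Z)Z_1^\omega\,dt\le CN^\epsilon v_N,\qquad E\int_0^1\bar Z_2^{-\alpha_2}\bar Z_1^{-1/2}dt\le CN^{-1/2}v_N.$$
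Use the first bound where $Z_1\ge\sqrt N$ and the second elsewhere. We get
$$E\int_0^1\bar Z_2^{-\alpha_2}dt\le C\big(N^{\epsilon-(\omega-\beta_1)/2}+N^{-1/4}\big)v_N.$$
With Step 1, this shows $Gd_2=o(v_N)$.

Step 2 always applies to $q=1$. In the critical case it supplies the lower bound on $s(n)$, and Step 1 supplies the upper bound. ∎

### B.5 Proof of Theorem 1

Let $\varrho_N$ be $v_N^{-1}$ times the image of $\theta_1\theta_2\,\nu(d\theta)$, restricted to $[0,1)^2$, under the map $y_p=-N\log(1-\theta_p)$. We have
$$\int ye^{-ty}\mu_p(dy)=\frac u{A_p}t^{-\beta_p},\qquad\int y^2e^{-ty}\mu_p(dy)=\frac{u\beta_p}{A_p}t^{-\alpha_p}.$$
Outside the critical case, (8), Lemma B2 and monotonicity therefore show that the Laplace transform of $\varrho_N$ converges on $(0,\infty)^2$ to that of $y_1y_2\,\nu^*(dy)$. By the continuity theorem, these measures converge weakly after multiplication by $e^{-\epsilon(y_1+y_2)}$, for any $\epsilon>0$.

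For large $N$,
$$\frac{\lambda^{(k_1,k_2)}}{N^2v_N}=\int\prod_p\Big[\frac1N\binom{M_p}{k_p}\theta_p^{k_p-1}(1-\theta_p)^{N_p+M_p-k_p}\Big]\varrho_N(dy).$$
Each bracket converges locally uniformly to $\pi_p(y_p)/y_p$. It is also at most $Ce^{-2\epsilon y_p}$ for some $\epsilon>0$. This proves (b).

For (c), use instead the bracket $(1-\theta_p)^{N_p}[1-(1-\theta_p)^{M_p}]/(N\theta_p)$. It obeys the same bound when $a_p>0$. The order in the critical case follows from Lemma B2 and
$$M_1M_2\,s(\mathbf N+\mathbf M+e_1)\le\lambda^{\rm sh}\le M_1M_2\,s(\mathbf N+e_1).$$

For (a), apply the same argument in the single variable $y_p$ to the measure $N^{\beta_p}\theta_p(1-\theta_q)^{N_q+M_q}\nu(d\theta)$. By Lemma B1(ii), its Laplace transform converges to that of $y\,\mu_p(dy)$. ∎

## Appendix C Proofs of results in Section 5

In this appendix $Z$ is the lineage count without killing. Write $z_q(t)=E_nZ_q(t)$ and $L_q(n)=\int_0^1z_q\,dt$. The genealogy of a subsample is a restriction of the full genealogy, so both quantities increase with $n$.

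### C.1 Bounds on the mean number of lineages

Lemma A1(ii) and Jensen's inequality give
$$z_q'\le-A_qz_q^{\alpha_q}+Cz_q+m_{pq}z_p.\tag{11}$$
Also $z_q'\le m_{pq}z_p$, since only immigration increases $Z_q$.

**Lemma C1.** *The following hold for all $n$, all $t\in(0,1]$ and all $\epsilon>0$.*

*(i) $|z(t)|\le Ct^{-1/\beta_1}$ and $z_q(t)\le C(t^{-1/\beta_q}+|n|^{1/\alpha_q})$.*

*(ii) If $\sigma_p\alpha_q<1$, then $z_q(t)\le(1+\epsilon)(A_q\beta_qt)^{-1/\beta_q}$ for $t\le t_\epsilon$, where $t_\epsilon>0$ does not depend on $n$.*

*(iii) $\int_t^1z_q\le\ell_q(z_q(t))+\epsilon\int_t^1|z|+C_\epsilon$.*

*Proof.* Summing (11) gives $|z|'\le-C'|z|^{\alpha_1}+C$. Using $|z|\le|n|$ in (11) gives $z_q'\le-A_qz_q^{\alpha_q}+C|n|$. Comparison with the corresponding differential equations proves (i).

By (i) and (11), $z_q'\le-A_qz_q^{\alpha_q}+Ct^{-1/\beta_1}$. The proposed bound $y(t)$ in (ii) is infinite at $0$, and $y'+A_qy^{\alpha_q}$ is a positive multiple of $t^{-\alpha_q/\beta_q}$. We have $\alpha_q/\beta_q>1/\beta_1$, trivially for $q=1$ and by (1) for $q=2$. So $y$ is a supersolution for small $t$.

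For (iii), take $R\ge1$. Since $x^{\alpha_q}(1+R+x)^{-\beta_q}\ge x-1-R$ for $x\ge0$, (11) gives
$$\frac d{dt}\ell_q(R+z_q)\le-z_q+1+R+CR^{-\beta_q}|z|.$$
Choose $R$ large, integrate, and use the subadditivity of $\ell_q$. ∎

By (i) and the finiteness of expected pair merger times, the genealogy has bounded expected length after time $1$. The reference adds at most one lineage. Hence
$$\Phi(n)=uL_1(n)+uL_2(n)+O(1).\tag{12}$$

### C.2 The projection scheme

**Lemma C2.** *Start from $ke_p$ with $k\to\infty$. Suppose $\delta=\delta_k\to0$ and $\ell_p(z_p(\delta))=o(\ell_p(k))$. Then for every $\epsilon>0$,*
$$P\Big(\int_0^\delta Z_p\,dt\ge(1-\epsilon)\ell_p(k)\Big)\to1.$$
*The choice $\delta=1/\log k$ is always allowed.*

*Proof.* Write $\ell=\ell_p$. By concavity and Taylor's theorem, for $1\le j\le i$,
$$\ell(i)-\ell(i-j)\le\ell(i)\,j/i,\qquad \ell(i)-\ell(i-j)\le\ell'(i)j+C\ell(i)j^2/i^2.$$
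Consider the sum of the downward jumps of $\ell(Z_p)$. By Lemma A1, its compensator grows at rate at most $Z_p+C\ell(k)$. Its martingale part has variance at most $C\delta\ell(k)^2$ at time $\delta$.

The sum itself is at least $\ell(k)-\ell(Z_p(\delta))$. By Jensen's inequality, $E\ell(Z_p(\delta))=o(\ell(k))$. The first claim follows. The last follows from Lemma C1(i). ∎

*Proof of Proposition 2.* Summing Lemma C1(iii) over both populations and letting $t\downarrow0$ gives
$$L_1(n)+L_2(n)\le(1+o(1))\big[\ell_1(n_1)+\ell_2(n_2)\big]\quad\text{as }|n|\to\infty.\tag{13}$$
For $n=Ne_p$, Lemma C2 gives the matching lower bound. Now apply (12). ∎

### C.3 The proportional scheme

**Lemma C3.** *Suppose $\sigma_p\alpha_q<1$. Let $k\to\infty$, put $K=m_{pq}\ell_p(k)$, and fix $D\ge0$. Then*
$$L_q(ke_p)\ge(1-o(1))\,\ell_q(K),\qquad L_q(ke_p+\lceil DK\rceil e_q)\le(1+o(1))\,\ell_q((D+1)K).$$

*Proof.* Put $\delta=K^{-\beta_q}/\log K$. We first check that Lemma C2 applies to the start $ke_p$. If $\sigma_p>0$, then $\delta k^{\beta_p}\to\infty$ by (1), so $z_p(\delta)=o(k)$ by Lemma C1(i). If $\sigma_p=0$, the same lemma bounds $z_p(\delta)$ by a power of $\log k$.

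**Lower bound.** Migrations from $p$ to $q$ form a unit Poisson process run with clock $m_{pq}\int Z_p\,dt$. So at least $(1-2\epsilon)K$ of them occur by time $\delta$, with probability tending to one.

Until time $\delta$ or until $Z_q$ reaches $K$, the expected number of lineages lost from $q$ is at most $C\delta K^{\alpha_q}=o(K)$. Hence $Z_q$ reaches $\lfloor(1-3\epsilon)K\rfloor$ by time $\delta$, with probability tending to one. From that stopping time, follow only these lineages and apply Lemma C2 in population $q$. Then let $\epsilon\to0$.

**Upper bound.** Start from $ke_p+\lceil DK\rceil e_q$. Since $\ell_q(\lceil DK\rceil)=o(K)$, (13) gives $\int_0^1z_p\le(1+o(1))\ell_p(k)$. Lemma C2 and monotonicity give $\int_0^\delta z_p\ge(1-o(1))\ell_p(k)$. Therefore
$$\int_\delta^1z_p\,dt=o(K),\qquad\sup_{t\le1}z_q(t)\le(D+1+o(1))K.\tag{14}$$

If $\sigma_q=0$, use (14) for $t\le1/K$ and Lemma C1(i)–(ii) afterward. This gives $L_q\le(1+\epsilon)A_q^{-1}\log K+C_\epsilon$, as required.

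If $\sigma_q>0$, let $y$ solve $y'=-A_qy^{\alpha_q}$ with $y(0)=z_q(\delta)$. Then $\int_0^\infty y\,dt=z_q(\delta)^{\sigma_q}/(A_q\sigma_q)$. By (11) and comparison,
$$e^{-Ct}z_q(t)\le y(t-\delta)+m_{pq}\int_\delta^1z_p\qquad(\delta\le t\le1).$$
Fix $R>1$ and split the time range into three parts.

- By (14), $[0,\delta]$ contributes $o(K^{\sigma_q})$.
- By the last display and (14), $[\delta,RK^{-\beta_q}]$ contributes at most $(1+o(1))\ell_q((D+1)K)$.
- By Lemma C1(i)–(ii), the rest contributes at most $CR^{-\sigma_q/\beta_q}K^{\sigma_q}$.

Let $R\to\infty$. ∎

*Proof of Theorem 2.* By (12), $S=uS_1+uS_2+O(1)$, where
$$S_q(\mathbf N)=L_q(N_1e_1)+L_q(N_2e_2)-L_q(\mathbf N).$$
By inclusion–exclusion, $S_q$ is the expected time during $[0,1]$ spent in population $q$ by lineages ancestral to both samples. So it increases with $\mathbf N$. At each time, the number of these lineages is at most the number ancestral to either sample alone.

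Suppose $\sigma_p\alpha_q<1$, and put $K=m_{pq}\ell_p(N_p)$. Lemma C3 with $D=0$ gives
$$S_q\le L_q(N_pe_p)\le(1+o(1))\ell_q(K).$$
For a lower bound, fix $D>0$ and reduce $N_q$ to $\lceil DK\rceil$, which is $o(N)$. Lemmas C2 and C3 give
$$\liminf\frac{S_q}{\ell_q(K)}\ge\lim\frac{\ell_q(K)+\ell_q(DK)-\ell_q((D+1)K)}{\ell_q(K)}=1+D^{\sigma_q}-(D+1)^{\sigma_q}.$$
Letting $D\to\infty$ shows that $S_q\sim\ell_q(K)$. This settles $S_1$ in all cases and $S_2$ when $\chi=1$.

It remains to bound $S_2$ when $\sigma_1\alpha_2\ge1$ and $\sigma_2>0$. Put $t_*=N^{-\beta_2/\alpha_2}$.

Before $t_*$, count the ancestors of sample 1. From the start $N_1e_1$ we have $z_2(t)\le m_{12}N_1t$. So these times contribute at most $CNt_*^2=CN^{\sigma_2/\alpha_2}$.

After $t_*$, count the ancestors of sample 2. From the start $N_2e_2$, Lemma C1(i) gives $z_2(t_*)\le CN^{1/\alpha_2}$. Lemma C1(iii) then gives
$$(1-\epsilon)\int_{t_*}^1z_2\,dt\le CN^{\sigma_2/\alpha_2}+\epsilon L_1(N_2e_2)+C_\epsilon.$$
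By Lemma C3, $L_1(N_2e_2)=O(N^{\sigma_1\sigma_2})$. Since $\epsilon$ is arbitrary,
$$S_2\le CN^{\sigma_2/\alpha_2}+o(N^{\sigma_1\sigma_2}).$$
Finally, $S_1\asymp N^{\sigma_1\sigma_2}$. So $S_2=o(S_1)$ when $\sigma_1\alpha_2>1$, and $S_2=O(S_1)$ in the critical case. ∎
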